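# One, Two, or Logarithmically Many Heads: Single-Layer Attention for Sparse-Token Classification with a Rare Class

Claude

*Autonomous unpublished manuscript*

## Abstract

How rare can a class become before an attention layer stops detecting it? We study this question in the sparse-token model of Barnfield, Cui and Lu, letting the frequency of positive samples decay with the sequence length as $\pi=L^{-\kappa}$. We work in the regime where the signal is detectable but average pooling and max pooling both fail, and we find two explicit thresholds $\kappa_1<\kappa_2$. One softmax head solves the task for $\kappa<\kappa_1$ and is no better than a constant prediction for $\kappa>\kappa_1$. A second head moves the threshold to $\kappa_2$. Further heads then stop helping: with queries of norm $O(\sqrt{\log L})$ and arbitrary real readout weights, the threshold remains exactly $\kappa_2$ for $o(\log L/\log\log L)$ heads. Yet $\frac12\log L$ heads solve the task for every $\kappa$. The lower bound rests on a representation of the layer's response to the signal as a positive mixture of its responses to single noise tokens.

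## Introduction

Barnfield, Cui and Lu [1] introduced a classification task in which positive sequences carry a signal on a few tokens and negative sequences are pure noise. They motivate it by lesion detection, where the signal is sparse, weak and rare. Their long-sequence results quantify the first two difficulties, while the frequency $\pi$ of the positive class stays fixed.

Letting $\pi\to0$ changes the problem. Always answering "negative" has error $\pi$, so a useful classifier needs a false-alarm probability below $\pi$. The tail of the score now matters, and softmax attention has a heavy tail because one unusually large noise token can capture a head. We determine what this costs and how many heads it takes to repair. Our **main contributions** are the following.

- We find the exact rarity threshold $\kappa_1$ of the single-head classifier of [1], optimized over all its parameters.
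- We show that a second head, subtracted from the first, raises the threshold to an explicit $\kappa_2>4\kappa_1$.
- We prove that $o(\log L/\log\log L)$ heads cannot pass $\kappa_2$. This holds in any embedding dimension, for any readout weights, and for any queries of norm $O(\sqrt{\log L})$.
- We construct a layer with fewer than $\frac12\log L$ heads that handles every polynomial rarity. The lower bound is therefore tight up to a factor $\log\log L$.

### Related works

**Sparse-token tasks —** The advantage of attention over linear predictors is studied in [1–4]. Proposition 3 of [1] gives vanishing error for fixed $\pi$ when the signal exceeds the largest noise token. In single-location regression, one softmax head attains the Bayes risk [4], and in [5] the appropriate number of heads is set by the latent signal directions. Our task has only one signal direction. The need for several heads comes from class imbalance alone.

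**Head-count lower bounds —** Known bounds concern computation at limited precision [6], function approximation [7], or Boolean functions at unlimited precision [8]. They are proved on specially constructed inputs. Our bound also allows unlimited precision, but it concerns test error on Gaussian data and gives a sharp threshold. Subtracting attention maps to cancel noise was proposed in [9].

**Sparse mixtures and the random energy model —** The detection boundary for sparse Gaussian means is due to Ingster [10] and Donoho and Jin [11]. In part of our regime, the likelihood ratio test for the corresponding i.i.d. mixture is known to have stretched-exponentially small errors [12]. The fluctuation exponents of the softmax normalization are those of the random energy model [13], a connection also used for softmax pooling in [14]. Hermite statistics of logarithmic degree appear in [15]. To our knowledge, none of these works determines the false-alarm exponents attainable by attention.

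## 1 Problem setup

### 1.1 Sparse-token classification with a rare class

A sample $X\in\mathbb R^{L\times d}$ has rows $X_1,\dots,X_L$, where $d\ge1$ may depend on $L$. In a negative sample the rows are i.i.d. $\mathcal N(0,I_d)$. In a positive sample, $\theta\xi$ is added to $R$ rows chosen independently of the noise, where $\xi$ is a fixed unit vector. We write $\mathbb P_-$ and $\mathbb P_+$ for the two laws. A sample is positive with probability $\pi$. Throughout,
$$\ell=\log L,\qquad a=\sqrt{2\ell}.$$

**Assumption 1.** We have $R=\lfloor L^{1-s}\rfloor$, $\theta=\mu a$ and $\pi=L^{-\kappa}$, for constants satisfying
$$\kappa>0,\qquad \tfrac12<s<\tfrac34,\qquad \sqrt{s-\tfrac12}<\mu<1-\rho,\qquad\text{where }\rho=\sqrt{1-s}.$$

In particular $\mu<\frac12<\rho$. The lower bound on $\mu$ is the detection boundary of [10, 11]. The upper bound says that, along $\xi$, the largest signal token, of size about $(\mu+\rho)a$, lies below the largest noise token, of size about $a$. Thus max pooling fails. Linear classifiers fail as well, since $\theta R/\sqrt L\to0$ [1].

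### 1.2 A multi-head attention model

One head computes $f_q(X)=X^\top\mathsf{softmax}(Xq)$, with the inverse temperature absorbed into $q$. A layer with $H$ heads predicts "positive" when
$$F(X)=b+\sum_{h=1}^H\langle w^h,f_{q^h}(X)\rangle>0 .$$
The case $H=1$ is the model of [1]. The test error is
$$\mathcal E=\pi\,\mathbb P_+(F\le0)+(1-\pi)\,\mathbb P_-(F>0).$$
Let $\mathcal E^*_H$ be its infimum over all parameters, and $\mathcal E^*_{H,B}$ its infimum subject to $\max_h|q^h|\le Ba$. Attention already concentrates on a bounded number of tokens once $|q|/a>1$, so this constraint allows both diffuse and localized heads.

We report the relative error $\mathcal E/\pi$. It equals $1$ for the constant classifier, and it tends to $0$ exactly when precision and recall both tend to $1$.

## 2 Optimal test errors for a rare class

Define
$$t_*=\mu-\sqrt{\mu^2-s+\tfrac12},\qquad \kappa_1=\Big(\frac1{4t_*}-t_*\Big)^2,\qquad \kappa_2=\Big(\frac{1-t_*^2}{2t_*}\Big)^2 .$$
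Then $0<t_*<\mu$ and $0<4\kappa_1<\kappa_2$. For example, $s=0.6$ and $\mu=0.325$ give $\kappa_1=9/16$ and $\kappa_2=225/64$. All results below are under Assumption 1.

**Theorem 1 (One head).**
$$\lim_{L\to\infty}\mathcal E^*_1/\pi=\begin{cases}0&\text{if }\kappa<\kappa_1,\\ 1&\text{if }\kappa>\kappa_1.\end{cases}$$

**Theorem 2 (Two heads, and many more).** Fix $B\ge1$ and let $2\le H=o(\log L/\log\log L)$. Then
$$\lim_{L\to\infty}\mathcal E^*_{H,B}/\pi=\begin{cases}0&\text{if }\kappa<\kappa_2,\\ 1&\text{if }\kappa>\kappa_2.\end{cases}$$

**Theorem 3 (Logarithmically many heads).** Fix $B>0$ and let $H\ge2\mu^2\log L$. Then $\mathcal E^*_{H,B}/\pi\to0$ for every $\kappa$. The same holds for any prior $\pi\ge\exp(-L^c)$, where $c=c(s,\mu)>0$.

The upper bounds in Theorems 1 and 2 are proved in Appendix B, the lower bounds in Appendix C, and Theorem 3 in Appendix D. All constructions use queries of norm less than $a/2$.

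**Corollary 1.** Fix $B\ge1$, and let $H_{\min}$ be the least $H$ with $\mathcal E^*_{H,B}\le\pi/2$. There is $c>0$ such that, for large $L$:

| Rarity | $H_{\min}$ |
|---|---|
| $\kappa<\kappa_1$ | $1$ |
| $\kappa_1<\kappa<\kappa_2$ | $2$ |
| $\kappa>\kappa_2$ | between $c\log L/\log\log L$ and $\frac12\log L$ |

For the last row, a subsequence along which $H_{\min}=o(\log L/\log\log L)$ would contradict Theorem 2.

**Origin of the thresholds —** Consider a head with $q=ta\xi$ and $t<\frac12$. The signal shifts its output by about $L^{2\mu t-s}$, and the noise by about $L^{t^2-1/2}$. It therefore sees the signal only if $t>t_*$. A token at height $xa$ receives weight about $\min(1,L^{2tx-t^2-1})$. For $x>1$, a negative sample contains such a token with probability about $L^{1-x^2}$.

At $t=t_*$, this one token imitates the whole signal once $x=t_*+1/(4t_*)$, which gives $\kappa_1$. A second head with a slightly larger query and a small negative readout cancels such tokens. The cancellation ends when the token saturates the heads, at $x=(1+t_*^2)/(2t_*)$, which gives $\kappa_2$. Theorem 3 avoids saturation by combining many nearly uniform heads into sample cumulants of order $\log L$.

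## 3 Why additional heads do not help

Both lower bounds follow from an inequality between power and false alarms.

**Proposition 1.** Fix $B\ge1$ and $\varepsilon>0$. Every sequence of layers with $H=o(\ell/\log\ell)$ and $\max_h|q^h|\le Ba$ satisfies
$$\mathbb P_+(F>0)\le o(1)+L^{\kappa_2+\varepsilon}\,\mathbb P_-(F>0).$$
For $H=1$, the same holds with $\kappa_1$ in place of $\kappa_2$ and with no restriction on the query.

Indeed, $\mathcal E\le\pi$ forces $\mathbb P_-(F>0)\le2L^{-\kappa}$. Above the threshold this gives $\mathbb P_+(F>0)\to0$, and hence $\mathcal E/\pi\to1$.

**Idea of the proof —** A head is the gradient of $\log Z(q)$, where $Z(q)=\sum_ie^{q\cdot X_i}$. The score is therefore a linear functional of $\log Z$, plus a bias. Let $G(X)$ be the change in score caused by appending one token $X$. We construct a positive measure $\nu$, independent of the weights, such that
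$$\text{change in score caused by the signal}\ \approx\ \int G\,d\nu .$$
This measure has total mass $o(1)$ and is supported on tokens with $|X|^2\le(1+\kappa_2+\varepsilon)a^2$. If the signal lifts the score across zero, then some of these tokens do so too.

The difficulty is that the heads may cancel one another to arbitrarily high order. The error in this approximation must therefore be bounded by the response of the layer itself, without reference to the size of its weights. Lemmas 3 and 7 provide these bounds.

**Remark (Nonlinear readout).** Two heads followed by an AND gate handle every $\kappa$, as shown at the end of Appendix B. For $\kappa>\kappa_2$, this one gate does the work of nearly $\log L$ linearly combined heads.

## Conclusion

For sparse signals hidden below the noise maximum, the number of heads that one attention layer needs is one, two, or nearly logarithmic, according to the rarity of the positive class. These results concern representation, and they do not address training. The readout weights in Theorem 3 are large. We leave open the factor $\log\log L$, the multi-head lower bound for queries much larger than $\sqrt{\log L}$, and the regime $\mu\ge1-\rho$.

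## Appendix A. Auxiliary results

### A.1 Notation

In Appendices A–C we assume $H=o(\ell/\log\ell)$, so that $\ell^{O(H)}=L^{o(1)}$. Projecting onto the span of $\xi$ and all $q^h,w^h$, we may take $d\le2H+1$ and $\xi=e_1$. By symmetry, the signal tokens are the first $R$. Positive constants $c,C$ may change between lines, all $o(1)$ bounds are deterministic, and "w.h.p." means with probability $1-o(1)$.

Let $Q$ be the ball of radius $(B+1)a$. For $q\in Q$ write $t=|q|/a$ and $t_1=q_1/a$. Define
$$\Lambda f=\sum_h\langle w^h,\nabla f(q^h)\rangle,\qquad \psi(u)=\log(1+e^u),$$
$$Z^\circ(q)=Le^{|q|^2/2},\qquad S(q)=\tfrac RLe^{\theta q_1}=L^{2\mu t_1-s+o(1)} .$$
The score of a sequence is $b+\Lambda\log\sum_ie^{q\cdot X_i}$. The noise exponent is the nondecreasing function
$$N(t)=t^2-\tfrac12\quad(t\le\tfrac12),\qquad N(t)=-(1-t)_+^2\quad(t\ge\tfrac12).$$

We write $f\prec e$ on a set if $|\partial^\alpha f(q)|\le L^{o(1)}e(q)$ there for all $|\alpha|\le2H$. The Leibniz and Faà di Bruno formulas, together with $|\psi^{(j)}|\le2^jj!\,\psi$, give the following rules.

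- If $f\prec e$ and $\tilde f\prec\tilde e$, then $f\tilde f\prec e\tilde e$.
- If $f\prec e\le L^{-c}$, then $\log(1+f)-f\prec e^2$ and $(1+f)^{-1}-1\prec e$.
- If $g$ is real and $|\partial^\alpha g|\le\ell^{C|\alpha|}$ for $1\le|\alpha|\le2H$, then $e^{\pm g}\prec e^{\pm g}$ and $\psi(g),\psi'(g)\prec\psi(g)$. The hypothesis holds for the logarithm of any positive mixture of functions $e^{q\cdot X}$ with $|X|=O(a)$.

Let $K=[-\ell^{-2},\ell^{-2}]^d$ and $U=\bigcup_h(q^h+K)$. Take a one-dimensional bump function whose $j$th derivative is at most $C^j(j!)^2$. By rescaling and taking products, we obtain a probability density $\chi\prec1$ supported in $K$. We also obtain functions $\chi_h\prec1$, supported inside $q^h+K$, whose sum equals $1$ near every query.

### A.2 Interpolation by exponentials

**Lemma 1.** If $f\prec1$ on $Q$, there is a function $g$ supported in $K$, with $\sup|g|\le L^{o(1)}$ and $\int g=f(0)$, such that $\hat g(q)=\int g(y)e^{q\cdot y}dy$ has the same value and gradient as $f$ at every $q^h$.

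*Proof.* Put $\phi=f/\hat\chi$, so that $\phi\prec1$. Let $(z^0,\dots,z^{2H})=(0,q^1,q^1,\dots,q^H,q^H)$. The Kergin interpolant [16, 17] is
$$P(q)=\sum_{n=0}^{2H}\int_{\Delta_n}D^n\phi\Big(\sum_{j\le n}\lambda_jz^j\Big)[q-z^0,\dots,q-z^{n-1}]\,d\lambda,$$
where $\Delta_n$ is the standard simplex, of volume $1/n!$. It agrees with $\phi$ at each $z^j$, and to first order at repeated points. By this formula, the absolute values of its coefficients sum to at most $L^{o(1)}$. Take $g=P(-\partial)\chi$, for which $\hat g=P\hat\chi$. ∎

### A.3 Partition functions

Let $X_1,\dots,X_L$ be i.i.d. standard Gaussian vectors. We call the first $L-1$ of them the *background*. Put
$$Z=\sum_{i<L}e^{q\cdot X_i},\qquad Z_R=\sum_{i\le R}e^{q\cdot X_i},\qquad Z^-=Z+e^{q\cdot X_L},\qquad Z^+=Z^-+(e^{\theta q_1}-1)Z_R .$$
Then $F_\pm=b+\Lambda\log Z^\pm$ has the law of $F$ under $\mathbb P_\pm$. Put also $F_0=b+\Lambda\log Z$.

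**Lemma 2.** W.h.p., $\max_i|X_i|\le(1+o(1))a$, $e^{q\cdot X_L}\prec1$, and the following hold on $Q$.

(a) $Z/Z^\circ-1\prec L^{N(t)}$ for $t\le1$, and $Z\prec L^{2t}$ for $t\ge1$.

(b) $(Z^+-Z)/Z^\circ-S\prec L^{N(t)-c}$ for $t\le\rho$, and $Z^+-Z\prec L^{2t(\rho+\mu)}$ for $t\ge\rho$.

*Proof.* The first two claims follow from Gaussian concentration and $d=o(\ell)$.

Consider a sum $Z_m$ over $m=L^{r^2+o(1)}$ tokens, where $r\in\{1,\rho\}$, and set
$$V_r(t)=\max_{0\le x\le r}\big[\tfrac12(r^2-x^2)+2tx\big].$$
For complex $q$ and $p\in[1,2]$, the von Bahr–Esseen inequality [18] gives
$$\|Z_m-\mathbb EZ_m\|_p\le Cm^{1/p}e^{p|\operatorname{Re}q|^2/2}.$$
For $t\le r$ and $p=\min(2,r/t)$, the right side is $L^{V_r(t)+o(1)}$. Cover $\{t\le r\}$ by $L^{o(1)}$ cubes of side $\ell^{-2}$. Apply Cauchy's formula on a polydisc of radius $\ell^{-2}$ around each center, then Markov's inequality and a union bound. This gives, w.h.p.,
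$$Z_m-me^{|q|^2/2}\prec L^{V_r(t)}\qquad(t\le r).$$
For $t\ge r$, we have $Z_m(q)\le Z_m(rq/t)^{t/r}\le L^{2rt+o(1)}$, and $Z_m\prec Z_m$.

Part (a) follows because $V_1(t)-1-t^2=N(t)$ for $t\le1$. For (b), note that $e^{\theta q_1}-1\prec L^{2\mu t}$ and $R/L\le L^{N(t)-c}$. Moreover, substituting $x+\mu$ for $x$ in the definition of $V_1$ gives
$$2\mu t+V_\rho(t)\le V_1(t)-\tfrac12\big(1-(\rho+\mu)^2\big).$$
These bounds prove (b). ∎

## Appendix B. Proof of the upper bounds in Theorems 1 and 2

Put $x_i=\langle X_i,\xi\rangle$, $Y_\beta(x)=e^{\beta x-\beta^2/2}/L$ and $\hat Z(\beta)=\sum_iY_\beta(x_i)$. A centered head is
$$D(\beta)=\langle\xi,f_{\beta\xi}(X)\rangle-\beta=\frac{\hat Z'(\beta)}{\hat Z(\beta)}=\frac{\sum_i(x_i-\beta)Y_\beta(x_i)}{\hat Z(\beta)} .$$
Fix $t_*<t<t'<\mu$, and let $\beta=ta$, $\beta'=t'a$. Since $2\mu t-s>t^2-\frac12$, we can fix a small $c_0>0$ such that $\eta=L^{t^2-1/2+c_0}\le L^{2\mu t-s-c_0}$. We use the score
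$$F=D(\beta)-\lambda D(\beta')-\eta,$$
with $\lambda=0$ for one head, and $\lambda=Y_\beta(a)/Y_{\beta'}(a)=L^{-(t'-t)(2-t-t')}$ for two.

**Positive samples —** Lemma 2 with $d=1$ gives, w.h.p.,
$$D(\beta)=(1+o(1))\theta S(\beta)+O(L^{t^2-1/2+o(1)}),$$
and likewise for $\beta'$. Since $t,t',\mu<\frac12$,
$$\lambda L^{2\mu(t'-t)}\le L^{-c},\qquad \lambda L^{t'^2-t^2}\le L^{-c}.\tag{1}$$
Hence $\mathbb P_+(F>0)\to1$.

**Negative samples —** We use the one-sided Bernstein inequality: independent variables $\phi_i\le M$ with $\mathbb E\phi_i\le0$ and $\sum\mathbb E\phi_i^2\le V$ satisfy $\mathbb P(\sum\phi_i>\eta)\le e^{-\eta^2/(2V+M\eta)}$. When a bound $\phi_i\le M$ holds only on an event, we apply this to $\min(\phi_i,M)$.

For one head let $\bar x=t+1/(4t)$. For two heads let $1<\bar x<(1+t'^2)/(2t')$. The event $E=\{\max_ix_i\le\bar xa\}$ fails with probability at most $L^{1-\bar x^2}$. On $E$, each term of each normalization $\hat Z$ in use is at most $L^{-c}$. The second moments of these terms also sum to at most $L^{-c}$. So on $E$ these normalizations lie in $[\frac12,2]$, except with probability $e^{-L^c}$.

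The score is affine in the reciprocals of the normalizations. Thus $F>0$ then implies $\sum_i\phi(x_i)>\eta$ for one of the four functions
$$\phi(x)=c_1(x-\beta)Y_\beta(x)-c_2\lambda(x-\beta')Y_{\beta'}(x),\qquad c_1,c_2\in\{\tfrac12,2\}.$$
Each has mean zero, and $L\,\mathbb E\phi^2\le L^{2t^2-1+o(1)}$ by (1).

On $E$ we also have $\phi(x_i)\le L^{t^2-1/2+o(1)}$. For one head this follows from the choice of $\bar x$. For two heads, $\lambda Y_{\beta'}(x)/Y_\beta(x)=e^{(\beta'-\beta)(x-a)}$, so $\phi<0$ on $[a+1,\infty)$. Elsewhere $\phi\le L^{-(1-t)^2+o(1)}\le L^{t^2-1/2+o(1)}$. Bernstein's inequality now gives
$$\mathbb P_-(F>0,\ E)\le e^{-L^c}.\tag{2}$$

Therefore $\mathbb P_-(F>0)\le L^{1-\bar x^2}+e^{-L^c}$. As $t,t'\downarrow t_*$, the exponent $\bar x^2-1$ approaches $\kappa_1$ for one head and can approach $\kappa_2$ for two. ∎

**Proof of the remark in Section 3 —** Take the one-head rule and also require $\langle\xi,f_{Ba\xi}(X)\rangle\le a$. Positive samples satisfy this w.h.p., because all their $x_i$ are at most $a$. The attention entropy is at most $\ell$, so $\langle\xi,f_{Ba\xi}(X)\rangle\ge\max_ix_i-a/(2B)$. For a large constant $B$, the extra requirement therefore implies $E$, and (2) applies.

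## Appendix C. Proof of Proposition 1

If $\Lambda=0$, the classifier is constant, so assume $\Lambda\ne0$. We choose small constants $\eta,\varepsilon,k_0,\delta$ in that order, each depending on the earlier ones. It suffices to prove the proposition with $C\varepsilon$ in place of $\varepsilon$, where $C$ does not depend on $\varepsilon$.

Call $f$ *negligible* if $f\prec L^{N(t)-\delta}$ on $U$. Negligibility is preserved under averaging and under multiplication by constants of size $L^{o(1)}$.

### C.1 The noise scale of the layer

**Lemma 3.** There is a function $\sigma>0$ of the background such that, w.h.p.:

(a) $|\Lambda f|\le\sigma$ for all negligible $f$;

(b) $|F_0|>\ell\sigma$;

(c) $Z\ge L^{2t-N(t)-\delta}$ on $Q\cap\{t\ge\frac12\}$.

*Proof.* Let $\delta'=\delta/(8B+8)$ and $\mathcal B=\{|X|\le(1-\delta')a+1\}$. Condition on the indices and values of the background tokens outside $\mathcal B$. W.h.p. these have norm at most $2a$, and $m\ge L/2$ tokens remain. The remaining tokens are i.i.d. Gaussians conditioned on $\mathcal B$. Let $\bar Z$ be the conditional mean of $Z$, and put $W=Z/\bar Z-1$.

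*Step 1: the size of $W$.* Let $\gamma$ be the standard Gaussian density. Put
$$y_q=\min(2t,1-\delta')\,a\,\frac q{|q|},\qquad n(q)=\frac{\sqrt{L\gamma(y_q)}\,e^{q\cdot y_q}}{\bar Z(q)},$$
with $y_0=0$. Up to a factor $L^{o(1)}$, the point $y_q$ maximizes $\sqrt{\gamma(X)}e^{q\cdot X}$ over $\mathcal B$. This ball has volume $L^{o(1)}$, so the conditional variance of $Z(q)$ is at most $L^{o(1)}(n\bar Z)^2$. The covering argument of Lemma 2, with $p=2$, gives $W\prec n$ w.h.p.

Integrating over a translate of $K$ shows that
$$\bar Z\ge L^{1-x^2+2tx-o(1)}\qquad\text{for all }x\in[0,1-\delta'].\tag{3}$$
On $\mathcal B$ we have $L\gamma\ge L^{3\delta'/2}$. Together with (3) and the maximizing property of $y_q$, this gives
$$n\le L^{-\delta'/2},\qquad e^{q\cdot X}/\bar Z\prec L^{-\delta'/2}n\quad(X\in\mathcal B).\tag{4}$$
In particular $Z/\bar Z\to1$ uniformly. Taking $x=\min(t,1-\delta')$ in (3) proves (c). Also $n\bar Z\ge L^{V_1(t)-2t\delta'-o(1)}$, so Lemma 2(a) yields
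$$n\ge L^{N(t)-\delta/3}\quad\text{w.h.p.}\tag{5}$$

*Step 2: a lower bound on the variance.* Let $\phi(X)=\Lambda[e^{q\cdot X}/\bar Z]$ and $\sigma_0^2=m\operatorname{Var}\phi$, computed under the conditioned Gaussian law. We claim that
$$|\Lambda f|\le L^{o(1)}\sigma_0\quad\text{if }f\prec n\text{ on }U\text{, with }f(0)=0\text{ when }0\in U.\tag{6}$$
Fix $h$ and put $y=y_{q^h}$. The function $\chi_hf\bar Ze^{-q\cdot y}/\sqrt{L\gamma(y)}$ is $\prec1$ and vanishes at $0$. Lemma 1 provides $g$ with $\int g=0$ and
$$\Lambda[\chi_hf]=\sqrt{L\gamma(y)}\int g(X-y)\big(\phi(X)-\mathbb E\phi\big)\,dX .$$
On $y+K$ the token density is at least $\gamma(y)/2$. Cauchy–Schwarz therefore bounds the right side by $L^{o(1)}\sigma_0$. Summing over $h$ proves (6). Since $\Lambda\ne0$, it also follows that $\sigma_0>0$.

Set $\sigma=L^{-\delta/2}\sigma_0$. If $f$ is negligible and $0\in U$, then $f-f(0)$ is negligible too, because $N$ is nondecreasing. Thus (5) and (6) prove (a).

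*Step 3: anticoncentration.* Write
$$F_0=b+\Lambda\log\bar Z+\Lambda W+\Lambda[\log(1+W)-W].$$
Since $W(0)=0$, (4) and (6) show that the last term is $o(\sigma_0)$ w.h.p. The term $\Lambda W$ is a sum of i.i.d. centered variables with total variance $\sigma_0^2$. Each summand is $o(\sigma_0)$, again by (4) and (6). By the Berry–Esseen theorem, $\Lambda W$ lies in any given interval of length $o(\sigma_0)$ with probability $o(1)$. Since $\ell\sigma=o(\sigma_0)$, this proves (b). ∎

From now on we work on the events of Lemmas 2 and 3.

### C.2 The effect of the signal

Let $\mathcal G=\{q:t_1\ge t_*-\varepsilon,\ t\le\rho\}$. Each connected component of $U$ has diameter $o(1)$. Call a component *active* if it lies in $\mathcal G$. Let $\Lambda_{\rm a}$ be the part of $\Lambda$ coming from queries in active components.

Assumption 1 gives
$$2\mu\rho-s-N(\rho)=2\rho(\rho+\mu-1)<0.\tag{7}$$
In particular $S\le L^{-c}$ for $t\le\rho$. Moreover,
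$$S\prec L^{N(t)-c}\quad\text{at points of inactive components with }t\le\rho.\tag{8}$$
Indeed, at such a point either $t\ge\rho-o(1)$, and (7) applies, or $t_1\le t_*-\varepsilon+o(1)$. In the second case $x=\max(t_1,0)$ satisfies $2\mu x-s\le x^2-\frac12-c\le N(t)-c$, by the definition of $t_*$.

**Lemma 4.** We have $|F_--F_0|\le\sigma$ and $|F_+-F_0-\Lambda_{\rm a}\log(1+S)|\le\sigma$.

*Proof.* For $t\le\rho$, Lemma 2 and $S\le L^{-c}$ give $Z^+/Z-1-S\prec L^{N(t)-c}$. Hence
$$\log(Z^+/Z)-\log(1+S)\prec L^{N(t)-c}.$$
For $t\ge\rho$, Lemmas 2(b) and 3(c) give $Z^+/Z-1\prec L^{N(t)-(1-\rho-\mu)+\delta}$. By (8), the function $\log(Z^+/Z)-\mathbf 1_{\rm active}\log(1+S)$ is therefore negligible. So is $\log(Z^-/Z)$, because $e^{q\cdot X_L}\prec1$. Apply Lemma 3(a). ∎

### C.3 A mixture of outliers that imitates the signal

In the rest of this appendix, $X\in\mathbb R^d$ denotes a single token. Put
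$$u=u(q,X)=q\cdot X-\tfrac12|q|^2-\ell,$$
so that $\psi(u)=\log(1+e^{q\cdot X}/Z^\circ)$. We will express $S$ as an approximate positive mixture of the functions $\psi(u(\cdot,X))$. To control the error, we treat a family of perturbations of $S$ at the same time.

For $y\in\theta\xi+K$ and $k\in\mathbb C^2$, define
$$z(q)=\ell^{-1}\big(y\cdot q,\ \tfrac12|q|^2\big),\qquad E_{y,k}(q)=\tfrac RL\,e^{y\cdot q+\ell k\cdot z(q)} .$$
Thus $E_{\theta\xi,0}=S$. We write $|k|=|k_1|+|k_2|$.

For $q\in\mathcal G$, the point $z(q)=(2\mu t_1+o(1),t^2)$ is within $o(1)$ of the rectangle
$$\Gamma=[\mu t_*,2\mu\rho]\times[t_*^2/4,\rho^2].$$
On $\Gamma$ we have $(1-z_2)/z_1\ge s/(2\mu\rho)>1$, by (7). Fix $1<\tau_0<\tau_1$ such that this ratio lies in $(\tau_0,\tau_1)$ throughout $\Gamma$. For $j=1,2$, let $\Gamma_j\subset\mathbb C^2$ be the sum of $\Gamma$ and the closed polydisc of radius $j\eta$. Define the subadditive function
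$$\Theta(k)=\max_{z\in\Gamma_1}\operatorname{Re}(k\cdot z)=\max_{z\in\Gamma}\operatorname{Re}(k\cdot z)+\eta|k| .$$

Let $\gamma_v$ be the centered isotropic Gaussian density of variance $v$, in dimension $d$ or $1$, continued analytically in $v$ and in its argument. Let $c_\tau=1/\mathrm{Beta}(1/\tau,1-1/\tau)$. The function $\varphi_\tau(u)=c_\tau\psi'(u)e^{-u/\tau}$ then has integral $1$. For $|k|\le k_0$ and $\tau\in[\tau_0,\tau_1]$, set
$$\nu_{y,k}(\tau,X)=-\tfrac RL\,c_\tau L^{1/\tau}\;y\cdot\nabla\gamma_v\big(X-(1+k_1)\tau y\big),\qquad v=\tau+k_2\tau^2 .$$

**Lemma 5.** If $\eta$ and $k_0$ are small enough, then for $q\in\mathcal G$,
$$\int_{\tau_0}^{\tau_1}\!\!\int_{\mathbb R^d}\psi(u)\,\nu_{y,k}\,dX\,d\tau=E_{y,k}(q)\,A(k,z(q)),$$
where $A(k,\cdot)$ is holomorphic near $\Gamma_2$ and $\sup_{\Gamma_2}|A(k,\cdot)-1|\le C|k|+o(1)$.

*Proof.* First take $k$ real. Integration by parts turns the inner integral into
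$$\tfrac RLc_\tau L^{1/\tau}(y\cdot q)\,\mathbb E\psi'(T),\qquad T\sim\mathcal N\big((1+k_1)\tau\,y\cdot q-\tfrac12|q|^2-\ell,\ v|q|^2\big).$$
We have $\frac RLL^{1/\tau}\,\mathbb Ee^{T/\tau}=E_{y,k}(q)$. Tilting by $e^{T/\tau}$ moves the mean of $T$ to $\ell(m\tau-1+z_2)$, where $m=(1+k_1)z_1+2k_2z_2$. The identity therefore holds with
$$A(k,z)=\ell z_1\int_{\tau_0}^{\tau_1}\!\!\int_{\mathbb R}\varphi_\tau(u)\,\gamma_{2\ell z_2v}\big(u-\ell(m\tau-1+z_2)\big)\,du\,d\tau .$$
It extends to complex $k$ by analyticity.

On a complex neighborhood of $[\tau_0,\tau_1]$, the function $\varphi_\tau$ is holomorphic in $\tau$, has integral $1$, and satisfies $|\varphi_\tau(u)|\le Ce^{-c|u|}$. For small $\eta$ and $k_0$, the point $\tau_*=(1-z_2)/m$ is close to a fixed compact subinterval of $(\tau_0,\tau_1)$. Deform the $\tau$-contour to the broken line $\tau_0\to\tau_*\to\tau_1$, and put $\zeta=\ell m(\tau-\tau_*)$.

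On this contour $|\zeta|\le C\ell$, $|\operatorname{Im}\zeta|\le\eta'|\operatorname{Re}\zeta|$ and $|\arg(z_2v)|\le\eta'$, where $\eta'\to0$ as $\eta,k_0\to0$. The integrand is therefore bounded in modulus by
$$C\ell^{-1/2}\exp\Big(-c|u|-\frac{c(u-\operatorname{Re}\zeta)^2-C\eta'^2|\zeta|^2}{\ell}\Big)\le C\ell^{-1/2}e^{-c'|u|-c'|\zeta|^2/\ell}.$$
For the second inequality, treat $|u|\le\frac12|\operatorname{Re}\zeta|$ and its complement separately, using $|\zeta|\le C\ell$ on the complement.

Rescale $\zeta$ by $\sqrt\ell$ and apply dominated convergence along any convergent sequence of pairs $(k,z)$. The $u$-integral tends to $\int\varphi_{\tau_*}=1$. The remaining Gaussian integral runs over two rays close to the real half-axes, so it equals $1$. Thus $A\to z_1/m$ uniformly, and $|z_1/m-1|\le C|k|$. ∎

Next we truncate. Write $p=X-\tau\theta\xi$, and let
$$\Omega=\big\{(\tau,X):\ \tau\in[\tau_0,\tau_1],\text{ and some }q\in\mathcal G\text{ has }|p-q|\le\varepsilon a,\ |u(q,X)|\le\varepsilon\ell\big\}.$$
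This set has volume at most $(Ca)^d=L^{o(1)}$. Put
$$\nu=\nu_{\theta\xi,0}=\tfrac RL\,c_\tau L^{1/\tau}\,\frac{\theta p_1}{\tau}\,\gamma_\tau(p).$$

**Lemma 6.** The following hold uniformly in $y$ and $|k|\le k_0$.

(a) On $\Omega$ we have $0<\nu\le L^{2\mu\rho-s+\varepsilon+o(1)}$, and $\nu\,\psi(u(q,X))\le C\ell S(q)$ for every $q$. Also
$$1+\tfrac12\mu^2\le|X|^2/a^2\le1+\kappa_2+C\varepsilon .$$

(b) On $\Omega$ we have $|\nu_{y,k}|\le Ce^{\ell\Theta(k)}\nu$.

(c) On $\mathcal G$ we have $\int_{\Omega^c}\psi(u)\nu_{y,k}\prec L^{-c}e^{\ell\Theta(k)}S$, the complement being taken in $[\tau_0,\tau_1]\times\mathbb R^d$.

*Proof.* For every $q$, completing the square gives the first relation below. The second holds because $1/\tau$ stays in a compact subset of $(0,1)$:
$$\tfrac RLL^{1/\tau}e^{u/\tau}\gamma_\tau(p)=S(q)\gamma_\tau(p-q),\qquad \psi(u)\le Ce^{u/\tau-c|u|}.\tag{9}$$

(a) On $\Omega$ we have $p_1\ge(t_*-2\varepsilon)a>0$ and $|p|\le Ca$. Positivity and the bound on $\nu\psi(u)$ follow. Now let $q$ be the point from the definition of $\Omega$. Applying (9) at this point gives the bound on $\nu$. Finally,
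$$|X|^2=a^2+2u+|X-q|^2,\qquad |X-q|=\tau\theta+O(\varepsilon a),$$
and $\tau\theta q_1=\ell-\frac12|q|^2+O(\varepsilon\ell)$. The norm bounds follow from
$$\mu\le\frac{\tau\theta}a=\frac{1-t^2}{2t_1}+O(\varepsilon)\le\sqrt{\kappa_2}+O(\varepsilon).$$

(b) Expand the Gaussian exponent, using $1/v=1/\tau-k_2+O(|k|^2)$ and $|y-\theta\xi|\le1/\ell$. For all $p$,
$$|\nu_{y,k}|\le C\tfrac RLL^{1/\tau}a(a+|p|)\gamma_\tau(p)\exp\Big(\ell\operatorname{Re}(k\cdot z(p))+C|k|^2(\ell+|p|^2)+Cd|k|+\tfrac{C|p|}\ell\Big).\tag{10}$$
On $\Omega$, the point $z(p)$ is within $C\varepsilon$ of $\Gamma$. The exponent is then at most
$$\ell\Theta(k)-\ell|k|\big(\eta-C\varepsilon-Ck_0-o(1)\big)+C\le\ell\Theta(k)+C,$$
and the factor in front of the exponential is at most $C\nu$.

(c) For $|\alpha|\le2H$ we have $|\partial_q^\alpha\psi(u)|\le L^{o(1)}(a+|p|)^{2H}\psi(u)$. Also $(a+|p|)^{2H+1}\le L^{o(1)}e^{k_0|p|^2}$. By (9) and (10), each such derivative of the integral is at most
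$$L^{o(1)}S(q)\int_{\Omega^c}e^{-c|u|}\gamma_\tau(p-q)\,e^{Ck_0(\ell+|p|^2)} .$$
Outside $\Omega$, either $|u|>\varepsilon\ell$ or $|p-q|>\varepsilon a$. Gaussian concentration and Cauchy–Schwarz bound the last integral by $L^{-c\varepsilon^2+Ck_0+o(1)}$. Since $e^{\ell\Theta(k)}\ge L^{-Ck_0}$, it suffices to take $k_0$ small compared with $\varepsilon^2$. ∎

### C.4 Controlling cancellations between heads

Appending a token $X$ to the background changes the score from $F_0$ to $F_0+G(X)$, where
$$G(X)=\Lambda\big[\psi(q\cdot X-\log Z)\big].$$
Put $I=\int_\Omega|G|\,\nu$.

**Lemma 7.** We have
$$F_+-F_0=\int_\Omega G\,\nu+o(I)+O(\sigma),\qquad \sup_\Omega|G|\,\nu\le L^{o(1)}(I+\sigma).$$

*Proof.* Define
$$M=\sup_{y\in\theta\xi+K,\ k\in\mathbb C^2}e^{-\ell\Theta(k)}\,|\Lambda_{\rm a}E_{y,k}| .$$
This is finite, because the points $z(q^h)$ of active queries lie in a compact subset of the interior of $\Gamma_1$. We bound every error by a small multiple of $M$, and then bound $M$ itself.

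*Step 1: two estimates in terms of $M$.* First,
$$|\Lambda_{\rm a}f|\le L^{o(1)}M\quad\text{if }f\prec S\text{ on the active components.}\tag{11}$$
Indeed, Lemma 1 applied to $\sum_{h\text{ active}}\chi_hf/S$ gives $\Lambda_{\rm a}f=\int g(y)\,\Lambda_{\rm a}E_{\theta\xi+y,0}\,dy$.

Second, for $\Phi$ holomorphic near $\Gamma_2$,
$$\big|\Lambda_{\rm a}[E_{y,k}\,\Phi(z(q))]\big|\le CMe^{\ell\Theta(k)}\sup_{\Gamma_2}|\Phi|,\tag{12}$$
where $C$ depends only on $\Gamma$ and $\eta$. To prove this, we use the classical representation of a holomorphic function on a convex domain by exponentials. Apply Cauchy's formula on the boundaries of the two factors of $\Gamma_2$. For each boundary point $\zeta$, convexity provides a unit complex number $\omega$ with $\operatorname{Re}\,\omega(\zeta-z)\ge\eta$ for all $z$ in the corresponding factor of $\Gamma_1$. Hence
$$\frac1{\zeta-z}=\omega\int_0^\infty e^{-r\omega(\zeta-z)}\,dr .$$
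This writes $\Phi(z)=\int e^{\ell k'\cdot z}\,d\mathfrak m(k')$ on $\Gamma_1$, with $\int e^{\ell\Theta(k')}d|\mathfrak m|\le C\sup_{\Gamma_2}|\Phi|$. Since $E_{y,k}e^{\ell k'\cdot z}=E_{y,k+k'}$ and $\Theta$ is subadditive, (12) follows.

*Step 2: removing the random background.* Uniformly over $(\tau,X)\in\Omega$, the function
$$q\mapsto\nu\,\big[\psi(q\cdot X-\log Z)-\mathbf 1_{\rm active}\,\psi(u)\big]\tag{13}$$
is negligible. There are three cases.

- On active components, $\log(Z/Z^\circ)\prec L^{N(t)}$. Writing the difference as an integral of $\psi'$ shows that (13) is $\prec L^{N(t)}\nu\psi(u)$. By Lemma 6(a), it is $\prec L^{N(t)}S\le L^{N(t)-c}$.
- On inactive components with $t\le\rho$, it is $\prec\nu\psi(u)\le C\ell S$, and (8) applies.
- For $t>\rho$, it is $\prec\nu\le L^{N(\rho)-c}$, by Lemma 6(a) and (7).

Lemma 3(a), Lemma 6(a) and (11) now give
$$\sup_\Omega|G|\,\nu\le L^{o(1)}M+\sigma.\tag{14}$$

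*Step 3: bounding $M$.* Let $|k|\le k_0$. Multiply (13) by $e^{-\ell\Theta(k)}\nu_{y,k}/\nu$, which is bounded by Lemma 6(b), and integrate over $\Omega$. The result is negligible. Next, replace $\Omega$ by the full domain using Lemma 6(c) and (11). Finally, apply Lemma 5 and (12) with $\Phi=A(k,\cdot)-1$. We obtain
$$\Big|\int_\Omega G\,\nu_{y,k}-\Lambda_{\rm a}E_{y,k}\Big|\le e^{\ell\Theta(k)}\big[(C|k|+o(1))M+\sigma\big].\tag{15}$$
By Lemma 6(b), and for $k_0$ small enough,
$$e^{-\ell\Theta(k)}|\Lambda_{\rm a}E_{y,k}|\le CI+\sigma+M/2 .$$

Now let $|k|>k_0$. On $\mathcal G$, the derivatives of $e^{-\ell\Theta(k)}E_{y,k}$ up to order $2H$ are at most
$$L^{o(1)}(1+|k|)^{2H}e^{-\ell\eta|k|/2}S\le L^{-c}S .$$
So (11) gives $e^{-\ell\Theta(k)}|\Lambda_{\rm a}E_{y,k}|\le M/2$. Taking the supremum over both ranges of $k$ yields
$$M\le C(I+\sigma).$$

With (14), this proves the second claim. For the first, (15) at $(y,k)=(\theta\xi,0)$ gives $\Lambda_{\rm a}S=\int_\Omega G\nu+o(M)+O(\sigma)$. Also $\Lambda_{\rm a}[\log(1+S)-S]=o(M)$, by (11). Conclude with Lemma 4. ∎

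### C.5 From detections to false alarms

Suppose that $F_+>0\ge F_-$. Lemmas 3(b) and 4 force $F_0<-\ell\sigma$. Let $I_+=\int_\Omega\max(G,0)\,\nu$, so that $\int_\Omega G\nu=2I_+-I$. By Lemma 7,
$$|F_0|<F_+-F_0\le2I_+-\tfrac12I+C\sigma .$$
Since $C\sigma\le|F_0|/2$, it follows that $|F_0|+I\le4I_+$. In particular, $G\nu\le L^{o(1)}I_+$ on $\Omega$.

By Lemma 6(a) and (7), $\int_\Omega\nu=o(1)$. The region where $G\le|F_0|$ therefore contributes only $o(I_+)$ to $I_+$. So the region where $G>|F_0|$ has volume at least $L^{-o(1)}$, and so does its projection onto the $X$-coordinates.

Every $X$ in this projection makes the score $F_0+G(X)$ positive. By Lemma 6(a), such an $X$ has larger norm than all background tokens, and its Gaussian density is at least $L^{-1-\kappa_2-C\varepsilon-o(1)}$. The existence of this set of tokens is a property of the background alone. We have shown that it holds with probability at least $\mathbb P(F_+>0\ge F_-)-o(1)$. By exchangeability,
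$$\mathbb P_-(F>0)=L\,\mathbb P_-\big(F>0,\ X_L\text{ has the largest norm}\big)\ge L^{-\kappa_2-C\varepsilon-o(1)}\big(\mathbb P(F_+>0\ge F_-)-o(1)\big).$$
Since $\mathbb P_+(F>0)\le\mathbb P_-(F>0)+\mathbb P(F_+>0\ge F_-)$, the first part of Proposition 1 follows. ∎

### C.6 One head

Let $H=1$, with query $q$ and readout $w$. We may take $|w|=1$ and $d\le3$. Passing to subsequences, we treat $t\le2$ and $t>2$ separately.

**The case $t\le2$ —** Take $B=2$ above, and suppose that $F_+>0\ge F_-$. As before, $F_0<-\ell\sigma$. By Lemma 4, the head must be active. Then $\Lambda_{\rm a}\log(1+S)=\theta w_1S/(1+S)$, so $w_1>0$ and $|F_0|\le2\theta S(q)$.

Along the ray $X=q+\Delta a\xi$, we have $u/\ell=2\Delta t_1+t^2-1$. This equals $2\mu t_1-s+\varepsilon$ at
$$\Delta_0=\mu+\frac{\rho^2-t^2+\varepsilon}{2t_1}>0 .$$
Since $t_1\le t\le\rho$,
$$\frac{|q+\Delta_0a\xi|^2}{a^2}=\rho^2+2\mu t_1+\varepsilon+\Delta_0^2\le\Big(\mu+\frac{\rho^2+t_1^2}{2t_1}\Big)^2+C\varepsilon .$$
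The squared term decreases in $t_1\in(0,\rho]$ and equals $1+\kappa_1$ at $t_1=t_*$. We can therefore choose $\Delta\ge\Delta_0$ so that $X^\circ=q+\Delta a\xi$ satisfies $|X^\circ|^2=(1+\kappa_1+C'\varepsilon)a^2$.

Lemma 2(a) gives $\nabla\log Z(q)=q+o(1)$. For every $X$ within distance $\frac14$ of $X^\circ+w$, it follows that
$$G(X)=\psi'(q\cdot X-\log Z)\,\langle w,X-\nabla\log Z\rangle\ge L^{\varepsilon-o(1)}S(q)>|F_0| .$$
The exchangeability argument of C.5 now applies with $\kappa_1$ in place of $\kappa_2$.

**The case $t>2$ —** We show that $\mathbb P(F_+>0\ge F_-)\to0$. Let $g_i=\langle X_i,q\rangle/|q|$. By Markov's inequality, w.h.p.,
$$\sum_{i\le R}e^{|q|g_i}\le\Big(\sum_{i\le R}e^{\rho ag_i}\Big)^{t/\rho}\le L^{2t(\rho+o(1))}.$$
Adding the signal multiplies this by at most $L^{2t\mu}$, whereas the largest other token contributes $L^{2t(1-o(1))}$. So the first $R$ tokens have total attention weight at most $L^{-c}$ in both samples. All tokens have norm $O(a)$, and hence $|F_+-F_-|\le L^{-c}$ w.h.p. It remains to show that $\mathbb P(|F_-|\le L^{-c})\to0$.

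Let $p_i$ be the attention weights in the negative sample, and let $b_L$ be the Gaussian $(1-1/L)$-quantile. The variable $a(g_{\max}-b_L)$ is tight. For each fixed $C$, direct integration gives
$$\mathbb E\sum_ie^{2a(g_i-b_L)}\mathbf 1\{g_i\le b_L+C/a\}=O(1).$$
Thus $1/p_{\max}\le\sum_ie^{2a(g_i-g_{\max})}$ is tight, and $p_{\max}\ge1/\ell$ w.h.p.

Let $w_\perp$ be the component of $w$ orthogonal to $q$. If $|w_\perp|\ge\ell^{-3}$, then conditionally on the $g_i$, the score $F_-$ is Gaussian with standard deviation at least $\ell^{-3}p_{\max}$. This suffices.

Otherwise, w.h.p., $F_-=b\pm\sum_ip_ig_i+O(a\ell^{-3})$. The derivative of $\sum_ip_ig_i$ with respect to $g_{\max}$ is at least $p_{\max}$, and $p_{\max}$ increases with $g_{\max}$. Given the other projections, the conditions $|F_-|\le L^{-c}$ and $p_{\max}\ge1/\ell$ therefore confine $g_{\max}$ to an interval of length $O(a\ell^{-2})$. Its conditional law is a Gaussian truncated at the second largest projection, so its density is $O(a)$ w.h.p. The probability is thus $O(1/\ell)+o(1)$. ∎

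## Appendix D. Proof of Theorem 3

We keep the notation of Appendix B. Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials, and put $m_n=\frac1L\sum_i\mathrm{He}_n(x_i)$. Near $\beta=0$,
$$\hat Z(\beta)=1+\sum_{n\ge1}m_n\frac{\beta^n}{n!},\qquad \log\hat Z(\beta)=:\sum_{n\ge1}g_n\frac{\beta^n}{n!}.$$
For $n\ge3$, $g_n$ is the $n$th sample cumulant. Let $J$ be the largest even integer not exceeding $\theta^2=2\mu^2\ell$, and let $j=J-2$. Fix $0<\varepsilon<\min(0.01,\mu^2-s+\frac12)$ and put $b_n=L^\varepsilon\sqrt{n!/L}$. We compare the statistic
$$T=g_j-\frac{2}{\mu a^2}\,g_J$$
with the threshold $4b_j$.

Since $g_n=D^{(n-1)}(0)$, the function $T-4b_j$ is a pointwise limit, as $h\to0$, of scores formed by finite differences of $D$ at $0,h,\dots,(J-1)h$. These scores use $J$ heads. By Fatou's lemma at fixed $L$, it suffices to show that
$$\mathbb P_-(T\ge4b_j)\le e^{-L^{\varepsilon/2}},\qquad \mathbb P_+(T\le4b_j)\to0 .$$

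**Cumulants are nearly linear —** Suppose that
$$|m_n|\le B_n\quad(1\le n\le J),\qquad B_nB_{n'}\le L^{-0.45}B_{n+n'}\quad(n+n'\le J).\tag{16}$$
Expand the logarithm. The products of $r$ factors contribute at most $r^nL^{-0.45(r-1)}B_n$ to $g_n$, since their multinomial coefficients sum to at most $r^n$. Now $r\le2^{r-1}$ and $2^J\le2^{\ell/2}\le L^{0.35}$. Hence
$$|g_n-m_n|\le2L^{-0.1}B_n\qquad(n\le J).\tag{17}$$

We use two facts about Hermite polynomials. The first is Cramér's inequality, $|\mathrm{He}_n(x)|\le2\sqrt{n!}\,e^{x^2/4}$. The second is
$$\tfrac12\le\frac{\mathrm{He}_{n+1}(x)}{x\,\mathrm{He}_n(x)}\le1\qquad(|x|\ge a,\ n<J).\tag{18}$$
It follows by induction from $\mathrm{He}_{n+1}=x\,\mathrm{He}_n-n\,\mathrm{He}_{n-1}$ and $4J<a^2$.

**Negative samples —** Consider the contribution to $m_n$ from tokens with $|x_i|\le a$. Its terms are at most $2\sqrt{n!/L}$ in modulus, and its variance is at most $n!/L$. Its mean is at most $\sqrt{n!/L}$ in modulus, by Cauchy–Schwarz and $\mathbb P(|x_i|>a)\le1/L$. By Bernstein's inequality, outside an event of probability $e^{-L^{\varepsilon/2}}$, this contribution is at most $b_n$ in modulus for all $n\le J$, and at most $L^\varepsilon$ tokens have $|x_i|>a$.

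Put $O_n=\frac1L\sum_{|x_i|>a}|\mathrm{He}_n(x_i)|$ and $B_n=b_n+O_n$. By (18) and $\sqrt{n!}\le(a/2)^n$,
$$b_nb_{n'}\le L^{\varepsilon-1/2}b_{n+n'},\qquad b_nO_{n'}\le L^{\varepsilon-1/2}O_{n+n'},\qquad O_nO_{n'}\le2^{J+1}L^{\varepsilon-1}O_{n+n'} .$$
The last bound uses $|x|^n|x'|^{n'}\le|x|^{n+n'}+|x'|^{n+n'}$. So (16) holds. Since $J$ is even, $\mathrm{He}_J>0$ outside $[-a,a]$, and (17) gives
$$g_j\le(1+o(1))(b_j+O_j),\qquad g_J\ge(1-o(1))O_J-(1+o(1))b_J .$$
By (18), $O_J\ge a^2O_j/4$. Also $b_J\le\theta^2b_j$. Because $\mu<\frac12$, the terms in $O_j$ and $O_J$ make a nonpositive total contribution to $T$. Therefore $T\le3b_j$.

**Positive samples —** W.h.p. all $|x_i|\le a$. On $[-a,a]$, the ratio of $R$ times the signal density to $L$ times the noise density is at most $L^{\rho^2-(1-\mu)^2}\le1$. The truncated version of $m_n$ therefore has variance at most $2n!/L$.

The untruncated mean is $\frac RL\theta^n$. Truncation changes the mean of the noise part by at most $\sqrt{n!/L}$. Since $2\theta<a$, it changes the mean of the signal part by at most
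$$2\tfrac RL\sqrt{n!}\int_{|x|>a}e^{x^2/4-(x-\theta)^2/2}dx\le C\sqrt{n!}\,L^{\rho^2-(1-\mu)^2-1/2}\le C\sqrt{n!/L}.$$
By Chebyshev's inequality and a union bound, w.h.p. $|m_n-\frac RL\theta^n|\le b_n$ for all $n\le J$.

Condition (16) now holds with $B_n=b_n+\frac RL\theta^n$, because $n!\le\theta^{2n}$ and $R/L\le L^{-1/2}$. Stirling's formula gives
$$\frac{(R/L)\,\theta^j}{b_j}=L^{\mu^2-s+1/2-\varepsilon+o(1)}\to\infty .$$
By (17), w.h.p. $T=(1-2\mu+o(1))\frac RL\theta^j>4b_j$. This proves Theorem 3 with $c=\varepsilon/3$. ∎
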